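# Adaptive Collaborative Filtering: The Price of a Moving Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much an adaptive collaborative filter loses by optimizing a moving horizon reward in place of the long run average rating. We use Dabeer's model with noise level $\delta$, a large number $K$ of user types, and polynomially many item types, $L\ge K^{10}$. The filter plans exactly over $H$ further steps. Fix $0<\alpha<1/2$, and suppose that $H\le K^{1/2-\alpha}$ and that each user makes at most $\alpha\log_2K$ requests, more than $H$ steps apart. Then, with high probability, the filter tries fewer than $K^4$ items in its infinite life, and its average rating is $1/2+o(1)$, the value of a blind guess. On an explicit arrival process of this kind, another filter attains $1-\delta-o(1)$. It follows that for every fixed $H$, the worst-case approximation ratio of the moving horizon method is exactly $1/(2(1-\delta))$. For nearly uniform i.i.d. arrivals from $KL$ users over $\Theta(KL\log K)$ steps, and any fixed integer $r\ge1$, we show that horizons up to $L^{r/(r+1)}/K^2$ yield at most $\delta+(1-2\delta)\frac r{r+1}+o(1)$, although $1-\delta-o(1)$ is attainable.**

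## I. Introduction

A recommendation system learns only about the items that it chooses to show. Dabeer [1] captured this in a simple model. At time $t$ a user $M_t$ arrives, an adaptive collaborative filter (ACF) picks an item $N_t$ that she has not yet received, and she returns a binary rating. The rating is determined by the hidden types of the user and the item, except that it is flipped with probability $\delta$. The quantity of interest is

$$\bar R_\infty=\limsup_{T\to\infty}\bar R_T,\qquad \bar R_T=\frac1T\sum_{t=1}^TE[Y_{M_t,N_t}].\tag{1}$$

In [1], this objective is replaced at each time $t$ by $R_H=\sum_{h=0}^HE[Y_{M_{t+h},N_{t+h}}]$. The main result there is that, under a condition on the data, a rule based on clustering and local popularity maximizes an exponent of $R_H$ as $\delta\to0$. The most one can hope for along this route is a filter that maximizes $R_H$ exactly, at every noise level and for a long horizon. In this paper, we determine what that ideal filter guarantees for (1).

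In the worst case over the model parameters and arrival laws, it guarantees no more than a filter that ignores all data. The failure needs no special preference matrix, initial data or tie-breaking rule. With $K$ user types and polynomially many item types, $L\ge K^{10}$, it occurs whenever users make few, well separated requests and $H\le K^{1/2-\alpha}$. For i.i.d. arrivals over a finite run, we obtain a constant loss for horizons up to $L^{r/(r+1)}/K^2$, for any fixed $r$. All our bounds are uniform as $\delta\to0$.

The reason is as follows. To serve a user with a short history, a filter needs several items of one type, and it must try many items to find them. But once a moderate number of items have been tried, an old item whose first rating was 1 is, on average, slightly better than a new item. This advantage is only of order $1/K$, yet it ends the search for good.

The closest work on this model is by Bresler and Karzand [2], [3]. They determine the optimal regret up to logarithmic factors, in a wide range of parameters, for a noiseless version with a fixed population. They observe that [1] does not address exploration. However, their lower bounds apply to all algorithms, and so do not separate moving horizon filters from optimal ones. The filter that we use for comparison follows the item-item approach of [2], [4], including the idea in [2] of learning only a few item types.

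Incomplete learning in bandit problems goes back to Rothschild [5]. General failure theorems are known for greedy rules [6], [7] and, with two arms, for agents who plan over an episode [8]. They establish a positive probability, which may be very small, of settling on an inferior arm. Myopic recommendation is also known to be poor on specially chosen, known matrices when dissatisfied users leave [9]. In the other direction, greedy rules can succeed when there are many arms [10] or diverse contexts [11]. Our model has infinitely many arms and varied user histories. We show that learning nevertheless stops with probability tending to one, despite polynomial lookahead, and that essentially all the benefit of collaboration is lost.

Section II gives the model. Section III states the results and proves them using lemmas established in the Appendices. Section IV concludes.

## II. Data Model and Problem Formulation

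We use the model of [1]. Users and items are indexed by positive integers. The user types $U_m$ are uniform on $\{1,\dots,K\}$, the item types $V_n$ are uniform on $\{1,\dots,L\}$, and the entries $A(k,l)$ are Bernoulli(1/2). We work with signs. The *column* of item $n$ is the vector $x_n\in\{\pm1\}^K$ given by $x_n(k)=2A(k,V_n)-1$, and

$$y_{m,n}:=2Y_{m,n}-1=x_n(U_m)\,w_{m,n},$$

where the noise $w_{m,n}\in\{\pm1\}$ has mean $\theta:=1-2\delta$. The types, the entries of $A$, the noise variables and the arrivals $M_t$ are all independent, and their laws are known. An item is *available* to a user if she has not received it before. We write $y_t=y_{M_t,N_t}$.

Let $S_{t-1}$ be the record of users, items and ratings before time $t$, with $S_0$ empty, and let $\mathcal F_t=\sigma(S_{t-1},M_t)$. A *plan* is a causal rule for recommending available items over a time interval. An *$H$-horizon ACF* finds, at each time $t$, a plan maximizing $E[\sum_{h=0}^Hy_{t+h}\mid\mathcal F_t]$, and makes the first recommendation of that plan. Ties may be broken in any causal way.

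When analyzing such a filter, we condition on its private randomness and treat it as deterministic. Untried items are exchangeable, so we may assume that the filter and its optimal plans introduce items in the order $1,2,\dots$. Let $\tau_j\le\infty$ be the time at which item $j$ is first recommended. If $\tau_j<\infty$, let

$$\kappa_j=U_{M_{\tau_j}},\qquad \zeta_j=y_{\tau_j}$$

be the type of its first rater and its first rating.

Except in Corollary 1, we assume that $K$ is sufficiently large and that

$$K^{10}\le L\le K^\lambda,\qquad 0\le\delta\le\delta_0<1/2,$$

for fixed $\lambda$ and $\delta_0$. Implied constants may depend on $\lambda$, $\delta_0$, and on $\alpha$ and $r$ where these appear. They do not depend on $\delta$, $H$ or time.

We consider two kinds of arrivals.

*Transient users.* The arrivals are *$(d,H)$-sparse* if the following event $\mathcal A$ has probability at least $1-K^{-2}$: no user arrives more than $d$ times, and no user arrives twice in any $H+1$ consecutive steps.

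An example is given by *cohort arrivals*. Users come in consecutive groups of $K$, and each group is served in round-robin order for $d$ rounds and then leaves. To meet the full support assumption of [1], the user scheduled at time $t$ is replaced, with probability $2^{-t}K^{-2}$, by a geometrically distributed user. These arrivals are $(d,H)$-sparse for all $H<K$.

*Uniform arrivals.* The $M_t$ are i.i.d. Each of the users $1,\dots,KL$ has probability $1/(KL+1)$, and the remaining mass is spread over all other users.

## III. Main Results

Section III-A describes the filter used for comparison, and Section III-B states the results. Sections III-C and III-D prove the bounds on $H$-horizon ACFs.

### A. An ACF Based on Twin Items

Call two items *twins* if they have the same type. Let $q=\lceil\ln^2K\rceil$. The first $q$ items are *anchors* and the next $3qL$ are *candidates*. The Twin ACF has two phases.

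*Testing.* Users $1,\dots,KL$ are divided as evenly as possible among the $3q^2L$ anchor-candidate pairs. Each receives the two items of her pair on her first two requests. This phase lasts $dKL$ steps for cohort arrivals and $KL$ steps for uniform arrivals. A pair is declared to be twins if the product of its two signed ratings, averaged over the users who completed the test, exceeds $3\theta^2/4$. List $a$ consists of the first $q+1$ declared twins of anchor $a$.

*Serving.* Each user starts on list 1 and receives available items from her current list. She moves to the next list as soon as her ratings of 0 on the current list outnumber her ratings of 1.

Whenever these rules specify no available item, the filter recommends an unused item outside the anchors and candidates.

### B. Limits of the Moving Horizon Approximation

For an integer $d\ge1$, put

$$\epsilon=2^{d/2}K^{-1/2}\ln^2K.\tag{2}$$

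**Proposition 1:** Suppose that the arrivals are $(d,H)$-sparse and that $(H+1)\epsilon\le1/2$.

1) With probability $1-O(K^{-1/4})$, an $H$-horizon ACF recommends fewer than $K^4$ distinct items over all time.

2) Every $H$-horizon ACF satisfies
$$\sup_{t\ge1}\left|E[Y_{M_t,N_t}]-\tfrac12\right|\le\frac\epsilon2+O(K^{-1/4}).$$

3) For cohort arrivals with $d\ge2$, the Twin ACF satisfies
$$\bar R_\infty\ge(1-\delta)\Big(1-\frac1{\theta d}\Big)-O(1/K).$$

*Proof:* Parts 1 and 2 are proved in Section III-C, and Part 3 in Appendix V.

For example, fix $0<\alpha<1/2$ and take cohort arrivals with $d=\lfloor\alpha\log_2K\rfloor$. Every horizon $H\le K^{1/2-\alpha}$ gives $\bar R_\infty=1/2+O(K^{-1/4})$, while the Twin ACF gives $1-\delta-O(1/\ln K)$. This example is asymptotically the worst possible.

**Corollary 1:** Fix $H\ge0$ and $0\le\delta<1/2$. However ties are broken, the infimum over $K$, $L$ and the arrival laws of

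$$\frac{\bar R_\infty\text{ of the }H\text{-horizon ACF}}{\text{supremum of }\bar R_\infty\text{ over all ACFs}}$$

equals $1/(2(1-\delta))$.

*Proof:* The example shows that the infimum is at most this value. Since no ACF exceeds $1-\delta$, it remains to show that the numerator is at least $1/2$.

Let $\Phi_t\in[-H,H]$ be the largest value of $E[\sum_{s=t}^{t+H-1}y_s\mid S_{t-1}]$ over all plans. By dynamic programming, the optimal value of the problem solved at time $t$ is $E[y_t+\Phi_{t+1}\mid\mathcal F_t]$. One competing plan attains $\Phi_t$ and then recommends a new item at time $t+H$. That last sign has unconditional mean zero. Hence $Ey_t+E\Phi_{t+1}\ge E\Phi_t$, and so $\sum_{t\le T}Ey_t\ge-2H$ for every $T$. ∎

The filter that always recommends a new item has average rating $1/2$, and therefore has the same worst-case ratio.

*Remark:* For $H=0$, Proposition 1 gives $\bar R_\infty=1/2+o(1)$ for all $d\le(1-\alpha)\log_2K$. This range is sharp in the low noise regime. For cohort arrivals with $d\le K$, Appendix VI shows that every 0-horizon ACF has

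$$\bar R_\infty\ge1-\delta-\frac{\theta\log_2K}{2d\,(1-h_2(\delta))}-o(1),\tag{3}$$

where $h_2$ is the binary entropy function.

Our second result concerns a finite run and allows much longer horizons.

**Proposition 2:** Consider uniform arrivals, and let $T=bKL$ with $b=\lfloor\frac12\log_2K\rfloor$. Fix an integer $r\ge1$.

1) If $H\le L^{r/(r+1)}/K^2$, then every $H$-horizon ACF satisfies
$$\bar R_T\le\delta+\theta\,\frac r{r+1}+o(1).$$

2) The Twin ACF satisfies $\bar R_T\ge1-\delta-O(1/\ln K)$.

*Proof:* Part 1 is proved in Section III-D, and Part 2 in Appendix V.

For $r=1$ the bound is again $1/2+o(1)$. Given any $\beta<1$, we may choose $r/(r+1)>\beta$ and let $L$ be a large fixed power of $K$. Then even a horizon of $T^\beta$ leaves a constant gap to the optimum.

Both proofs use the fact that a short history says little about an item of a new type. A *cell* is a pair $c=(I,s)$, where $I$ is a finite set of items and $s\in\{\pm1\}^I$. Define

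$$[c]=\{k:x_i(k)=s_i\text{ for all }i\in I\},\qquad z_c(x)=\frac1{|[c]|}\sum_{k\in[c]}x(k),$$

with $z_c=0$ if $[c]$ is empty. The *cell of a user at time $t$* consists of the items she has received before $t$ and her noiseless signs on them. Let $\mathcal G_t$ be generated by the whole arrival sequence, $A$, $V$, $S_{t-1}$, and the noiseless signs of all recommendations before $t$.

**Lemma 1:**

1) Given $\mathcal G_t$, the user types are independent, and the type of a user with cell $c$ is uniform on $[c]$. The noise on pairs not yet recommended is independent of $\mathcal G_t$ and the user types.

2) Suppose that $\epsilon\le1/2$ and $n\le K^\lambda$. Given any $V$, the following event $\mathcal E_n$ has probability at least $1-K^{-2}$. For every cell $c=(I,s)$ with $I\subseteq\{1,\dots,n\}$, $|I|<d$ and $[c]\ne\emptyset$, we have $|[c]|\ge K2^{-d}$, and $|z_c(x_i)|\le\epsilon$ for all $i\le n$ whose type does not occur in $I$.

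*Proof:* See Appendix I.

### C. Transient Users

We prove Parts 1 and 2 of Proposition 1. Let $n=K^4$, and note that $H+1\le\sqrt K/4$. The plans chosen at times $\tau_1,\dots,\tau_n$ involve only the first $n+H$ items.

Let $P^\circ$ be the law conditioned on these items having distinct types. Its total variation distance from $P$ is at most $(n+H)^2/(2L)\le2K^{-2}$. Under $P^\circ$, the columns $x_1,\dots,x_{n+H}$ are independent and uniform on $\{\pm1\}^K$. They are also independent of the arrivals, user types and noise. Lemma 1 remains valid under $P^\circ$, because we have conditioned only on $V$.

**An exchange inequality:** Fix $j\le n$ and suppose that $t=\tau_j<\infty$. Let $\pi$ be the optimal plan chosen at time $t$, so that $\pi$ starts with item $j$. We take $\pi$ to be defined on all rating sequences, including those of probability zero.

For $i<j$, define a plan $\pi_i$ as follows. It runs $\pi$, but recommends item $i$ whenever $\pi$ asks for item $j$, and passes the resulting rating to $\pi$. If a required item is unavailable, it continues with arbitrary available items. Let $u_j$ and $u_{j,i}$ be the conditional expectations of $\sum_{h=0}^Hy_{t+h}$ given $\mathcal G_t$, under $\pi$ and $\pi_i$ respectively. Put

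$$Z_j=1\{\tau_j<\infty\}\sum_{i<j}(1+\zeta_i)(u_{j,i}-u_j).$$

On $\{\tau_j=t\}$, the weights $1+\zeta_i$ are nonnegative and $\mathcal F_t$-measurable. The optimality of $\pi$ therefore gives $EZ_j\le0$. Since $|Z_j|\le4n(H+1)$, it follows that

$$E^\circ Z_j\le O(K^{5/2}).\tag{4}$$

**The value of a plan as a function of one column:** For $0\le h\le H$, let $c_h$ be the cell at time $t$ of user $M_{t+h}$. If that cell has $d$ or more items, which cannot happen on $\mathcal A$, replace it by the cell with $I=\emptyset$. Let $g_c(x)$ be $\theta z_c(x)$ truncated to $[-\epsilon,\epsilon]$.

Once the arrivals are fixed, $\pi$ is a binary decision tree of depth $H+1$. For $a\in[-1,1]^{H+1}$, run this tree on artificial signs. At step $h$, the sign has conditional mean $a_h$ if the tree asks for item $j$, and conditional mean $g_{c_h}(x_i)$ if it asks for an item $i\ne j$. Let $f(a)$ be the expected sum of the signs, and define

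$$F(x)=f\big(g_{c_0}(x),\dots,g_{c_H}(x)\big),\qquad x\in\{\pm1\}^K.$$

The random function $F$ depends on $j$, but its construction does not use the column $x_j$. For a uniform $x$, write $\bar F=E_x[F(x)]$ and $\hat F(k)=E_x[F(x)x(k)]$.

Under $P^\circ$, consider the event $\mathcal A\cap\mathcal E_{n+H}$. On it, the users $M_t,\dots,M_{t+H}$ are distinct, and the truncation has no effect on any item $i\le n+H$ that is available to the user in question. By Lemma 1, the artificial signs then have the conditional law of the real ones. Thus

$$u_j=F(x_j),\qquad u_{j,i}=F(x_i),\tag{5}$$

where the second identity holds for every $i<j$ that none of these users has received before $t$. At most $(H+1)d$ values of $i$ are excluded.

The next lemma shows that a plan of this length cannot be hurt by making an item more likeable, whatever use it makes of the feedback.

**Lemma 2:** We have $\hat F(k)\ge0$ for all $k$. If $|[c_0]|\ge K2^{-d}$, then $\hat F(k)\ge\theta/(4|[c_0]|)$ for all $k\in[c_0]$.

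*Proof:* See Appendix II.

The plan was chosen after seeing ratings of the old items, so $F$ depends on their columns. We therefore need a concentration bound that holds uniformly over plans.

**Lemma 3:** With $P^\circ$-probability at least $1-K^{-2}$, for all $j\le n$ with $\tau_j<\infty$,

$$\Big|\sum_{i<j}\Big[(1+\zeta_i)\big(F(x_i)-\bar F\big)-\theta\hat F(\kappa_i)\Big]\Big|\le K^{11/4}.$$

*Proof:* See Appendix III.

**Counting first raters of equal type:** Let $\Omega$ be the intersection of $\mathcal A$, $\mathcal E_{n+H}$ and the event of Lemma 3. Then $P^\circ(\Omega^c)\le3K^{-2}$. Define

$$Z'_j=\big(F(x_j)-\bar F\big)\sum_{i<j}(1+\zeta_i),\qquad \gamma_j=\frac{|\{i<j:\kappa_i\in[c_0]\}|}{|[c_0]|},$$

with both set to zero if $\tau_j=\infty$. The column $x_j$ is uniform and independent of $(\tau_j,F,\zeta_1,\dots,\zeta_{j-1})$, so $E^\circ Z'_j=0$.

On $\Omega\cap\{\tau_j<\infty\}$, equation (5) and Lemmas 2 and 3 give

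$$Z_j+Z'_j=\sum_{i<j}(1+\zeta_i)(u_{j,i}-\bar F)\ge\frac{\theta^2}4\gamma_j-K^{11/4}-4(H+1)^2d.$$

Here $(H+1)^2d\le K$. The variables $|Z_j|$, $|Z'_j|$ and $\gamma_j$ are always at most $4n(H+1)$, so $\Omega^c$ contributes $O(K^{5/2})$ to their expectations. Together with (4), this yields

$$E^\circ\gamma_j=O(K^{11/4}).\tag{6}$$

Let $C_j=|\{i<j:\kappa_i=\kappa_j\}|$ if $\tau_j<\infty$, and let $C_j=0$ otherwise. On $\mathcal A\cap\{\tau_j=t\}$, fewer than $d$ earlier items were first rated by $M_t$ herself. For every other $i<j$, Lemma 1 gives

$$P^\circ(\kappa_j=\kappa_i\mid\mathcal G_t,\kappa_i)=\frac{1\{\kappa_i\in[c_0]\}}{|[c_0]|}.$$

Hence, by (6), $E^\circ C_j\le E^\circ\gamma_j+d+nK^{-2}=O(K^{11/4})$.

On the other hand, if $\tau_n<\infty$, then $\kappa_1,\dots,\kappa_n$ take at most $K$ values. By the Cauchy-Schwarz inequality,

$$\sum_{j\le n}C_j\ge\frac{n^2}{2K}-\frac n2\ge\frac{nK^3}4.$$

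Markov's inequality gives $P^\circ(\tau_n<\infty)=O(K^{-1/4})$, and the same bound follows for $P$. This proves Part 1.

For Part 2, fix $t$. Consider the event that $\tau_n>t$, that $\mathcal A$ and $\mathcal E_{n+H}$ hold, and that the first $n+H$ items have distinct types. This event is $\mathcal G_t$-measurable and has probability $1-O(K^{-1/4})$. On it, Lemma 1 gives $|E[y_t\mid\mathcal G_t]|\le\epsilon$. Since $Y_{M_t,N_t}=(1+y_t)/2$, Part 2 follows. ∎

### D. Long Horizons

We now prove Part 1 of Proposition 2. Lemma 2 does not apply to long horizons, so we account for exploration directly. The reward given up at time $t$ is

$$\Delta_t=\max_{i\text{ available}}E[y_{M_t,i}\mid\mathcal F_t]-E[y_t\mid\mathcal F_t]\ge0.$$

Let $B=\sum_{t\le T}E\Delta_t$, and let $D_T$ be the largest number of requests made by one user up to time $T$. The next lemma shows that trying many items costs about $1/K$ per item.

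**Lemma 4:** For any arrival laws, any ACF, and all $n,T\ge1$,

$$P(\tau_n\le T)=O\left(\frac{K^2}L+\frac Kn\Big(B+ED_T+\sqrt{n\ln K}\Big)\right).$$

*Proof:* See Appendix IV.

**The exploration budget:** We claim that under uniform arrivals, an $H$-horizon ACF has

$$B\le2H(1+b).\tag{7}$$

We telescope the value $\Phi_t$ defined in the proof of Corollary 1, a standard device in moving horizon control [12]. Consider the following competing plan at time $t$. It first recommends an item $i_*$ that attains the maximum in $\Delta_t$. At times $t+1,\dots,t+H$, it runs the plan attaining $\Phi_t$, as though step $t$ had not occurred. Since arrivals are i.i.d., this delayed plan has conditional value $\Phi_t$ given $\mathcal F_t$.

The only obstacle is that the delayed plan may ask for the pair $(M_t,i_*)$. In that case, we pass it the recorded rating and recommend an item that it never uses. This costs at most 2. It requires $M_t$ to return within $H$ steps, which has probability at most $H/(KL)$. Optimality therefore gives

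$$E\Delta_t\le E\Phi_{t+1}-E\Phi_t+\frac{2H}{KL}.$$

Summing over $t\le T=bKL$ proves (7).

**Few items of each type:** Let $n=\lfloor L^{r/(r+1)}/\sqrt K\rfloor$, so that $n\ge K^4$. By (7), $KB/n=O(K^{-1/2}\ln K)$. Writing $p_m=P(M_t=m)$, we also have

$$P(D_T\ge K)\le\sum_m\frac{(Tp_m)^K}{K!}\le\frac{Tb^{K-1}}{K!}\le\frac1T,$$

so $ED_T\le K+1$. Lemma 4 now gives $P(\tau_n\le T)=o(1)$. Moreover, the probability that some $r+1$ of the first $n$ items share a type is at most $n^{r+1}/L^r\le1/K$.

**The resulting ratings:** Take $d=\lfloor\frac34\log_2K\rfloor$ in (2), so that $\epsilon=o(1)$. Call a time $t\le T$ *regular* if $t<\tau_n$ and $M_t$ has made fewer than $d$ earlier requests. Given $M_t$, her number of earlier requests is binomial with mean at most $b$. By Chebyshev's inequality and the bound on $P(\tau_n\le T)$, the expected number of irregular times is $o(T)$.

Call a regular time *novel* if the user has not previously received an item of type $V_{N_t}$. Call a time *good* if $x_{N_t}(U_{M_t})=1$, and *bad* otherwise. Novelty is $\mathcal G_t$-measurable, so Lemma 1 gives

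$$E[\text{number of good novel times}]\le E[\text{number of bad novel times}]+o(T).$$

Associate with each good regular time the first time at which the same user received that item type. This time is good and novel. If no type occurs more than $r$ times among the first $n$ items, the association is at most $r$-to-one, because items are not repeated.

The expected number $G$ of good times thus satisfies $G\le r(T-G)+o(T)$. Since $\bar R_T=\delta+\theta G/T$, the result follows. ∎

## IV. Conclusion

We have shown that exact optimization over a fixed moving horizon has the same worst-case ratio for the long run average rating as blind recommendation. Sharper solutions of the moving horizon problem therefore cannot, by themselves, give a better guarantee for (1) in the model of [1], even as the noise vanishes.

Our results concern exact maximizers of $R_H$, and we have not analyzed the dynamics of the particular local popularity rule of [1]. The condition $L\ge K^{10}$ has not been optimized, and our proofs do not cover $L$ comparable to $K$. We also leave open whether Proposition 1 extends to horizons beyond $\sqrt K$, and whether the bounds of Proposition 2 are attained for $r\ge2$.

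## Appendix I: Proof of Lemma 1

Fix the arrivals, $A$ and $V$. Consider a record of items $n_s$, noiseless signs $e_s$ and ratings, for $s<t$, that is consistent with the rule of the filter. Given $U$, its probability is

$$\prod_{s<t}1\{x_{n_s}(U_{M_s})=e_s\}$$

times a noise factor that does not depend on $U$. The product factorizes over users and restricts each type to the corresponding cell. The record involves no other noise variables. This proves Part 1.

For Part 2, condition on $V$. Columns of distinct types are then independent and uniform. If $s$ assigns different signs to two twins, then $[c]$ is empty. Otherwise $|[c]|$ is binomial with mean at least $2K2^{-d}$. By the Chernoff bound, it is smaller than $K2^{-d}$ with probability at most

$$\exp(-K2^{-d}/4)\le\exp(-\tfrac14\ln^4K).$$

If the type of $i$ does not occur in $I$, then $x_i$ is independent of $[c]$. Given a set $[c]$ of size at least $K2^{-d}$, Hoeffding's inequality yields

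$$P(|z_c(x_i)|>\epsilon)\le2\exp(-\tfrac12\ln^4K).\tag{8}$$

Since $\epsilon\le1/2$ implies $d\le\log_2K$, there are at most $(3n)^d=\exp(O(\ln^2K))$ pairs $(c,i)$. A union bound completes the proof. ∎

## Appendix II: Proof of Lemma 2

The function $f$ is affine in each coordinate, and

$$\frac{\partial f}{\partial a_h}=\sum_vP(v)\Big(1+\frac{\sigma_+(v)-\sigma_-(v)}2\Big).$$

The sum is over the nodes $v$ at depth $h$ that ask for item $j$. Here $P(v)$ is the probability of reaching $v$, and $\sigma_\pm(v)$ is the expected sum of the later signs after the sign $\pm1$ at $v$.

For $a\in[-\epsilon,\epsilon]^{H+1}$, every sign has conditional mean in $[-\epsilon,\epsilon]$. Hence $|\sigma_\pm(v)|\le H\epsilon\le1/2$, and all partial derivatives are nonnegative on this cube. Since the root asks for item $j$, we also have $\partial f/\partial a_0\ge1/2$.

Each $g_c$ is nondecreasing in every coordinate of $x$. Let $x^\pm$ be $x$ with coordinate $k$ set to $\pm1$. By the usual formula for a first order Fourier coefficient [13],

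$$\hat F(k)=\tfrac12E_x[F(x^+)-F(x^-)]\ge\tfrac14E_x[g_{c_0}(x^+)-g_{c_0}(x^-)]\ge0.$$

Now suppose that $k\in[c_0]$ and $|[c_0]|\ge K2^{-d}$. The last difference equals $2\theta/|[c_0]|$ unless $|z_{c_0}(x^+)|$ or $|z_{c_0}(x^-)|$ exceeds $\epsilon$. By (8), that exception has probability at most $4\exp(-\frac12\ln^4K)\le1/2$. The lemma follows. ∎

## Appendix III: Proof of Lemma 3

Fix a deterministic list of at most $H+1$ cells, each with fewer than $d$ items from $\{1,\dots,n\}$. Let $I_*$ be the union of their item sets, and let $\phi$ be the product of their functions $g_c/\epsilon$. Then $|\phi|\le1$, and $\phi$ is determined by the columns in $I_*$. Define $\bar\phi$ and $\hat\phi$ as for $F$, and put

$$\xi_i=1\{\tau_i<\infty\}\Big[(1+\zeta_i)\big(\phi(x_i)-\bar\phi\big)-\theta\hat\phi(\kappa_i)\Big].$$

Note that $|\xi_i|\le5$.

Let $\mathcal H_i$ be generated by the arrivals, all user types, the columns in $I_*\cup\{1,\dots,i\}$, and all noise variables of items $1,\dots,i$. Before time $\tau_i$, only items below $i$ are used. Thus $\tau_i$ and $\kappa_i$ are $\mathcal H_{i-1}$-measurable.

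For $i\notin I_*$, the column $x_i$ is uniform given $\mathcal H_{i-1}$, and $E^\circ[\zeta_i\mid\mathcal H_{i-1},x_i]=\theta x_i(\kappa_i)$ on $\{\tau_i<\infty\}$. Hence these $\xi_i$ are martingale differences. By the maximal form of Azuma's inequality, their partial sums up to $n=K^4$ all have absolute value at most $K^{9/4}$, except with probability $2\exp(-\sqrt K/50)$.

The assumption $(H+1)\epsilon\le1/2$ implies that $d(H+1)\le\sqrt K/\ln^2K$. So the indices in $I_*$ contribute at most $5d(H+1)\le K^{9/4}$ to any partial sum. The number of lists is at most

$$(3n)^{d(H+1)}=\exp\big(O(\sqrt K/\ln K)\big).$$

Therefore, with probability at least $1-K^{-2}$, we have $|\sum_{i<j}\xi_i|\le2K^{9/4}$ for all lists and all $j\le n$.

Finally, write $f(a)=\sum_{J\subseteq\{0,\dots,H\}}f_J\prod_{h\in J}a_h$. Since $|f|\le H+1$ on $\{\pm1\}^{H+1}$, we have $|f_J|\le H+1$. Thus, whichever plan was chosen, $F$ is a linear combination of the functions $\phi$, with total absolute weight at most

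$$\sum_J|f_J|\epsilon^{|J|}\le(H+1)(1+\epsilon)^{H+1}\le2(H+1).$$

The sum in the lemma is linear in $F$. Its absolute value is therefore at most $4(H+1)K^{9/4}\le K^{11/4}$. ∎

## Appendix IV: Proof of Lemma 4

Given $A$, the columns $x_i$ are i.i.d. Let $\rho\in\mathbb R^K$ be their mean and $\Gamma$ their covariance matrix. Define

$$W_j=\sum_{i<j}1\{\tau_i<\infty\}(1+\zeta_i)(x_i-\rho).$$

On $\{\tau_j=t\}$, the recommended item is new, so $E[y_t\mid\mathcal F_t]=\theta E[\rho(\kappa_j)\mid\mathcal F_t]$. Hence every available $i<j$ satisfies

$$\theta E[x_i(\kappa_j)-\rho(\kappa_j)\mid\mathcal F_t]\le\Delta_t.$$

Multiply by $1+\zeta_i\in[0,2]$ and sum over $i$. At most $D_T$ items are unavailable, and each contributes at most 4 to $W_j(\kappa_j)$. For $j\le n$, we obtain

$$\theta E[1\{\tau_j\le T\}W_j(\kappa_j)]\le2nE[1\{\tau_j\le T\}\Delta_{\tau_j}]+4ED_T.\tag{9}$$

Next, condition on $A$, the arrivals and all user types, and reveal the items together with their noise one at a time, as in Appendix III. On $\{\tau_i<\infty\}$, the $i$th summand of $W_j(k)$ has conditional mean $\theta\Gamma(k,\kappa_i)$. After subtracting these means, each coordinate is a martingale with increments bounded by 5. By Azuma's inequality and a union bound, the largest absolute value of the $K$ coordinates has expectation $O(\sqrt{n\ln K})$. Summing (9) over $j\le n$ now gives

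$$\theta^2E\sum_{\substack{i<j\le n\\ \tau_j\le T}}\Gamma(\kappa_i,\kappa_j)\le2nB+4nED_T+O(n\sqrt{n\ln K}).\tag{10}$$

Let $\nu(k)=|\{j\le n:\tau_j\le T,\ \kappa_j=k\}|$. The sum on the left of (10) is at least $(\nu^\top\Gamma\nu-n)/2$, and $\nu^\top\Gamma\nu$ is always nonnegative.

The matrix $\Gamma+\rho\rho^\top$ has unit diagonal. Its other entries, and the entries of $\rho$, are averages of $L$ independent uniform signs. Hence $E\|\Gamma-\mathrm{Id}\|_F^2=O(K^2/L)$, and the smallest eigenvalue of $\Gamma$ is at least $1/2$ except with probability $O(K^2/L)$. When this eigenvalue bound holds and $\tau_n\le T$, we have

$$\nu^\top\Gamma\nu\ge\frac{\|\nu\|^2}2\ge\frac{n^2}{2K}.$$

Substituting in (10) proves the lemma. ∎

## Appendix V: Analysis of the Twin ACF

Each pair is assigned at least $\lfloor K/(3q^2)\rfloor\ge10\sqrt K$ users. Under cohort arrivals, all of them complete the test unless the schedule is perturbed. Under uniform arrivals, each completes it with probability at least $1/5$. These events are negatively associated, being increasing functions of distinct occupancy counts, so the Chernoff bound applies [14]. In both cases, every pair is tested by at least $\sqrt K$ users, except with probability $O(1/K)$.

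Given $A$, $V$ and the arrivals, the products observed for a pair $(a,i)$ are independent, with mean $\theta^2\langle x_a,x_i\rangle/K$. This mean is $\theta^2$ for twins. It is at most $\theta^2/2$ for all other pairs, except with probability $L^2e^{-K/8}$. By Hoeffding's inequality, all declarations are correct, except with probability $O(1/K)$. With the same exceptional probability, the anchors have distinct types and each has at least $q+1$ twins among the candidates.

At a cost of $O(1/K)$ per step, we may therefore analyze the rule that uses the true lists. Condition on the arrivals and on such a $V$, but not on $A$. A user's noiseless signs on the lists are then independent and uniform. She received at most one candidate during testing, so the lists suffice for her first $q$ requests in the serving phase. To bound her loss, we extend the process to infinitely many infinite lists.

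On a list of sign $-1$, the sum of her signed ratings is a simple random walk with drift $-\theta$, and it reaches $-1$ after $1/\theta$ steps on average. On a list of sign $+1$, it ever reaches $-1$ with probability $\delta/(1-\delta)$. Each list is thus her last with probability $\theta/(2(1-\delta))$, and she enters $(1-\delta)/\theta$ lists of sign $-1$ on average. Each recommendation from such a list loses $\theta$ relative to the rating $1-\delta$. Her total expected loss over these requests is at most $(1-\delta)/\theta$.

For cohort arrivals, testing takes finite time and each scheduled user makes $d\le q$ requests. This proves Part 3 of Proposition 1.

For uniform arrivals, testing takes a fraction $1/b$ of the run, and the losses just computed add up to $O(KL)=O(T/b)$. Requests by users beyond $KL$, and requests after a user's $q$th, form an expected fraction at most $1/(KL)+b/q$ of the run, by Markov's inequality. All these fractions are $O(1/\ln K)$, which proves Part 2 of Proposition 2. ∎

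## Appendix VI: Proof of (3)

We combine Lemma 4 with a standard entropy argument. For $H=0$ we have $B=0$, and cohort arrivals have $ED_T\le d+1$. With $n=K^4$, Lemma 4 gives $P(\tau_n\le T)=o(1)$ uniformly in $T$.

Let $\mu_t=E[y_t\mid\mathcal F_t]$. Given the arrivals, consider the information that the ratings at times $t\le T$, $t<\tau_n$, carry about $A$, $V_1,\dots,V_n$ and the types of $M_1,\dots,M_T$. It is at most the entropy of these variables. By the chain rule,

$$\sum_{t\le T}E\Big[1\{t<\tau_n\}\Big(h_2\big(\tfrac{1+\mu_t}2\big)-h_2(\delta)\Big)\Big]\le\Big(\frac Td+K+1\Big)\log_2K+KL+n\log_2L.$$

By concavity, the difference of entropies is at least $(1-h_2(\delta))(1-|\mu_t|/\theta)$.

A new item is always available, so $\mu_t\ge-E[\|\rho\|_\infty\mid\mathcal F_t]$, with $\rho$ as in Appendix IV. Since $E\|\rho\|_\infty\le\sqrt{K/L}$, we get $E|\mu_t|\le E\mu_t+o(1)$. Dividing by $T$, letting $T\to\infty$, and using $E[Y_{M_t,N_t}]=(1+E\mu_t)/2$ gives (3). ∎
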